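# Complexity of ITL model checking without alternation: the universal and existential fragments of HS

Claude

*Autonomous unpublished manuscript*

*Abstract*—The fragment $\forall A\bar ABE$ of the interval temporal logic HS has only universal modalities, combines modal formulas only by conjunction, and has a coNP-complete model checking problem. It was introduced together with an existential counterpart, $\exists A\bar ABE$, whose own model checking problem seems not to have been studied. We settle this problem, and its analogues for all 4096 sets of HS modalities, over finite Kripke structures under the homogeneity assumption and the strict, state-based semantics. Every universal fragment is coNP-complete, even with both conjunction and disjunction. With both connectives, every existential fragment is complete for coNP, $\Theta_2^p$, $\Pi_2^p$, PSPACE or EXPSPACE. With disjunction only, it is complete for coNP, coDP, $\Theta_2^p$, $\Pi_2^p$ or PSPACE. Explicit conditions on the modalities determine the class. In particular, $\exists A\bar ABE$ is PSPACE-complete, and it becomes EXPSPACE-complete when conjunction is allowed.

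*Keywords*—Interval Temporal Logic; Model Checking; Complexity

## I. INTRODUCTION

Model checking decides whether a system, given as a finite Kripke structure, meets a temporal specification. In an interval temporal logic (ITL), the specification is evaluated on finite paths, called tracks. The reference ITL is Halpern and Shoham's HS [10], which has a diamond and a box for each of twelve Allen's relations. We work under the homogeneity assumption: a proposition letter is true on a track when it is true at all its states.

In [11], Molinari et al. gave a non-elementary model checking procedure for HS. Cheaper fragments have mostly been sought by discarding relations while keeping negation. In [3], Bozzelli et al. proved that $BE$ is EXPSPACE-hard, that $A\bar AB\bar B$ is PSPACE-complete, and that $B$ and $E$ are coNP-complete. In [2], they placed $A\bar A$ and its neighbours low in the polynomial hierarchy. The fragments $D$, $DE$ and $BD$ are PSPACE-complete [4], [5], and $A\bar AB\bar B\bar E$ can be checked in exponential time with polynomially many alternations [1]. In [7], Della Monica et al. proved that satisfiability for homogeneous $BE$ is EXPSPACE-complete.

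In [12], Molinari, Montanari and Peron restricted the *polarity* of the modalities instead. They proved that $\forall A\bar ABE$ is coNP-complete, although it has both $B$ and $E$. Their procedure searches for one track satisfying a formula of the dual fragment $\exists A\bar ABE$, and they noted that it does not handle $\bar B$ and $\bar E$. They also listed $\exists A\bar ABE$ among the well-behaved fragments. Model checking an existential formula, however, means that *every* initial track has a witness, and their procedure does not decide this.

In this paper, we ask which fragments of a single polarity are in fact well-behaved, and we give a complete answer. On the universal side, all of them are: the coNP bound extends to all twelve modalities and to disjunction. On the existential side, the complexity ranges from coNP to EXPSPACE. The EXPSPACE lower bound of [3] turns out to need no boxes, and it holds for sets as small as $A\bar AD$, $D\bar D$ and $O\bar O$. On the other hand, the box-free part of $A\bar AB\bar B\bar E$ is only $\Pi_2^p$-complete, and that of full HS is in EXPSPACE.

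Section II fixes the notation and Section III states the results. Section IV treats the fragments with short counterexamples. Section V gives the space upper bounds, and Section VI the matching lower bounds.

## II. PRELIMINARIES

### A. The logic HS over Kripke structures

A *finite Kripke structure* is a tuple $\mathcal K=(\mathcal{AP},W,\delta,\mu,w_0)$, where $\delta\subseteq W\times W$ is left-total, $\mu:W\to2^{\mathcal{AP}}$, and $w_0\in W$. As in [12], states need not be reachable from $w_0$.

A *track* is a path $\rho=\rho(0)\cdots\rho(m)$ with $m\ge1$. It is *initial* if $\rho(0)=w_0$, and its *inner* positions are $1,\dots,m-1$. The *label* of a path is the intersection of the sets $\mu(w)$ over its states. The *descriptor element* of a track consists of its first state, the set of states at its inner positions, and its last state. Every track has the same descriptor element as some track with at most $|W|^2+2$ states (see [12, Section IV]).

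A proposition letter holds on $\rho$ if it belongs to the label of $\rho$, and Boolean connectives have their usual meaning. Moreover:

- $\rho\models\langle A\rangle\psi$ (resp., $\langle\bar A\rangle\psi$) if $\psi$ holds on a track starting at the last state of $\rho$ (resp., ending at its first state);
- $\rho\models\langle B\rangle\psi$ (resp., $\langle E\rangle\psi$) if $\psi$ holds on a track that is a proper prefix (resp., suffix) of $\rho$;
- $\rho\models\langle\bar B\rangle\psi$ (resp., $\langle\bar E\rangle\psi$) if $\psi$ holds on a track of which $\rho$ is a proper prefix (resp., suffix).

These six modalities are *primitive*. The other six are
$$\langle L\rangle=\langle A\rangle\langle A\rangle,\quad\langle D\rangle=\langle B\rangle\langle E\rangle,\quad\langle O\rangle=\langle E\rangle\langle\bar B\rangle,$$
$$\langle\bar L\rangle=\langle\bar A\rangle\langle\bar A\rangle,\quad\langle\bar D\rangle=\langle\bar B\rangle\langle\bar E\rangle,\quad\langle\bar O\rangle=\langle B\rangle\langle\bar E\rangle.$$
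The box $[X]$ is $\neg\langle X\rangle\neg$. The *model checking problem* asks whether $\mathcal K\models\varphi$, that is, whether all initial tracks satisfy $\varphi$.

Reversing all edges exchanges $A$ with $\bar A$, $L$ with $\bar L$, $B$ with $E$, $\bar B$ with $\bar E$, and $O$ with $\bar O$. We call this *mirroring*.

### B. Fragments of a single polarity

Let $F$ be a set of modalities. Let $X$ range over $F$, and $\beta$ over arbitrary propositional formulas. We consider three fragments:
$$\begin{aligned}\forall^+F:&\quad\psi::=\beta\mid\psi\vee\psi\mid\psi\wedge\psi\mid[X]\psi\\ \exists^+F:&\quad\psi::=\beta\mid\psi\vee\psi\mid\psi\wedge\psi\mid\langle X\rangle\psi\\ \exists F:&\quad\psi::=\beta\mid\psi\vee\psi\mid\langle X\rangle\psi.\end{aligned}$$
The last grammar is the one that [12] uses for $\exists A\bar ABE$. We write HS for the set of all twelve modalities.

## III. THE GENERAL PICTURE

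*Example 1:* The starvation property $x_0\to\langle\bar B\rangle x_0$ of [12, Example 2] is in $\exists\bar B$. The response property $[A](r_0\wedge r_1\to[A]\beta)$ of the same example is in $\forall^+A$, but it is outside the grammar of $\forall A\bar ABE$.

The classification uses six overlapping groups of modalities. *Cuts* move an endpoint into the current track. *Probes* allow one to inspect an endpoint or to attach a path to it.

| Group | Modalities |
|---|---|
| right cuts | $B,\ D,\ \bar O$ |
| left cuts | $E,\ D,\ O$ |
| left probes | $\bar A,\ B,\ \bar E,\ \bar D,\ \bar O$ |
| right probes | $A,\ E,\ \bar B,\ \bar D,\ O$ |
| extensions | $\bar B,\ \bar E,\ \bar D,\ O,\ \bar O$ |
| jumps | $A,\ \bar A,\ L,\ \bar L$ |

Recall that $\Theta_2^p=\mathrm P^{\mathrm{NP}[O(\log n)]}$, and that coDP consists of the unions of an NP language and a coNP language. Completeness is under polynomial-time many-one reductions.

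*Theorem 1:* For every $F$, model checking for $\forall^+F$ is coNP-complete.

*Theorem 2:* Model checking for $\exists^+F$ is complete for the class in the first line that applies.

| Condition on $F$ | Class | Number of sets |
|---|---|---|
| has a right cut, a left cut, a left probe and a right probe | EXPSPACE | 3076 |
| has a right cut and a left cut | PSPACE | 124 |
| has an extension | $\Pi_2^p$ | 848 |
| has a jump | $\Theta_2^p$ | 45 |
| otherwise | coNP | 3 |

*Theorem 3:* Model checking for $\exists F$ is complete for the class in the first line that applies.

| Condition on $F$ | Class | Number of sets |
|---|---|---|
| includes $\{D\}$, $\{B,E\}$, $\{B,O\}$ or $\{E,\bar O\}$ | PSPACE | 3072 |
| has an extension | $\Pi_2^p$ | 976 |
| has a jump, and $F\not\subseteq\{\bar A,\bar L\}$ | $\Theta_2^p$ | 42 |
| has a jump | coDP | 3 |
| otherwise | coNP | 3 |

Conjunction can thus be very costly: it takes $O\bar O$ from $\Pi_2^p$ to EXPSPACE.

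In all our reductions, each state carries a *symbol*, which is the state itself unless we say otherwise. For each symbol $x$ there is a proposition letter $p_x$, false exactly at the states carrying $x$. For a set $S$ of symbols we put
$$\mathrm{vis}(x)=\neg p_x,\qquad\mathrm{no}(S)=\bigwedge_{x\in S}p_x,\qquad\mathrm{only}(S)=\bigwedge_{x\notin S}p_x.$$
By homogeneity, these say that the track visits $x$, avoids $S$, and stays in $S$.

## IV. THE FRAGMENTS WITH SHORT COUNTEREXAMPLES

### A. The universal fragments

The procedure of [12] represents a track by one descriptor element. A short sequence of descriptor elements is enough to handle conjunctions and extensions too.

*Lemma 1:* For $\varphi\in\exists^+\mathrm{HS}$, the following problems are in NP: whether a given track satisfies $\varphi$, and whether some track with given first and last states does.

*Proof:* Write $\varphi$ with primitive modalities. A set $P$ of positions splits a track into consecutive subtracks sharing their endpoints. A *$P$-replacement* substitutes for each of these pieces a track with the same descriptor element. If $P\subseteq P'$, every $P'$-replacement is a $P$-replacement.

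We claim that if $\rho\models\psi$, then there is a set $P$ with $|P|\le|\psi|$ such that all $P$-replacements of $\rho$ satisfy $\psi$. We argue by induction.

- For $\beta$, $\langle A\rangle\chi$ and $\langle\bar A\rangle\chi$, take $P=\emptyset$.
- For a conjunction, take the union of the two sets. For a disjunction, take the set of a true disjunct.
- For $\langle B\rangle\chi$, take the set for a witnessing prefix, together with the last position of that prefix.
- For $\langle\bar B\rangle\chi$, let $\rho\pi\models\chi$ with set $Q$, and let $P$ be the part of $Q$ inside $\rho$. If $\rho'$ is a $P$-replacement of $\rho$, then $\rho'\pi$ is a $Q$-replacement of $\rho\pi$.

The cases of $E$ and $\bar E$ are mirror images.

Let $N=(|\varphi|+2)(|W|^2+2)$. By the claim, if a track satisfies a subformula of $\varphi$, then so does a track with the same endpoints and at most $N$ states. Moreover, a true subformula $\langle\bar B\rangle\chi$ or $\langle\bar E\rangle\chi$ has a witness adding at most $N$ states: split also at the junction, and shorten only the added pieces.

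We can therefore evaluate $\varphi$ top-down, guessing a disjunct at each disjunction and a witness within these bounds at each diamond. Each occurrence of a subformula is visited at most once, and all tracks have polynomial length. ∎

*Proof of Theorem 1:* The negation of a $\forall^+F$ formula can be rewritten in $\exists^+F$ in linear time, so Lemma 1 gives membership. Hardness holds already for propositional formulas [12, Theorem 2]. ∎

### B. Existential fragments: upper bounds

We now shorten counterexamples by deleting cycles, in the spirit of the contractions in [3]. Call a formula *suffix-stable* if it remains true whenever we insert, at an inner position $i$ of a track, a cycle whose label includes the label of the suffix starting at $i$. The mirror notion is *prefix-stable*.

*Lemma 2:*

(a) Propositional formulas and formulas beginning with a jump are suffix-stable. Suffix-stability is preserved by $\wedge$, $\vee$, $\langle E\rangle$, $\langle\bar B\rangle$ and $\langle\bar E\rangle$.

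(b) Let $M$ be a word over $\langle\bar B\rangle,\langle\bar E\rangle$. Every formula $\langle\bar O\rangle M\langle O\rangle\chi$ remains true when an arbitrary cycle is inserted at an inner position.

The mirror statements also hold.

*Proof:* (a) The insertion changes neither the endpoints nor the label of the track. The Boolean cases are immediate. Extending the track keeps the position inner and can only shrink the label of the suffix, which settles $\bar B$ and $\bar E$. For $E$, a witness starting before $i$ undergoes an admissible insertion, and any other witness is still a proper suffix.

(b) The formula is $\langle B\rangle M'\langle E\rangle\langle\bar B\rangle\chi$, with $M'=\langle\bar E\rangle M$. Formulas beginning with $\langle\bar B\rangle$ are inherited by prefixes, and $\langle\bar B\rangle$ commutes with $\langle\bar E\rangle$. So if $\langle\bar B\rangle$ occurs in $M'$, the first edge of the track $\rho$ can serve as the witness of the outer $\langle B\rangle$.

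Otherwise, $\langle\bar B\rangle\chi$ holds on a proper suffix of $\tau\sigma$, where $\sigma$ is a proper prefix of $\rho$ and $\tau$ is the path added by $M'$. If this suffix starts at a position $x\ge1$ of $\rho$, we can end $\sigma$ at $x+1$. The suffix then becomes a single edge of $\rho$, neither the first nor the last. If it starts earlier, we can take $\sigma$ to be the first edge.

An insertion at an inner position keeps the first edge, and every intermediate edge still occurs as an intermediate edge. Hence all these witnesses survive. ∎

*Lemma 3:* Suppose that either $\varphi\in\exists^+F$ and $F$ lacks right cuts or lacks left cuts, or $\varphi\in\exists F$ and $B,D,E\notin F$. If $\mathcal K\not\models\varphi$, there is a counterexample with at most $|W|(2|\mathcal{AP}|+1)+2$ states.

*Proof:* We first show that $\varphi$ is equivalent to a disjunction of formulas, each suffix-stable or prefix-stable. In the first case, Lemma 2(a) or its mirror image applies to $\varphi$ itself.

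In the second case, distribute diamonds over disjunctions and expand $\bar D$. Each disjunct is now a word of diamonds applied to a propositional formula. Consider the part of this word before the first jump. Lemma 2(a) or its mirror image applies unless this part contains both $O$ and $\bar O$. If it does, then up to mirroring the disjunct is $M_1\langle\bar O\rangle M\langle O\rangle\chi$, with $M_1$ over $\bar B,\bar E,\bar O$ and $M$ over $\bar B,\bar E$. It is prefix-stable by (b) and the mirror image of (a).

Now take a shortest counterexample. Assign to each inner position its state, the label of the prefix ending there, and the label of the suffix starting there. Both labels vary monotonically, so at most $|W|(2|\mathcal{AP}|+1)$ triples occur. If two positions had the same triple, we could delete the cycle between them. The shorter initial track would satisfy some disjunct. Reinserting the cycle is admissible for both kinds of stability, so that disjunct would remain true, a contradiction. ∎

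*Lemma 4:* Under the hypotheses of Lemma 3, model checking is in $\Pi_2^p$. If moreover $F$ has no extension, it is in $\Theta_2^p$, and if $F$ has no jump either, it is in coNP. For $\exists F$ with $F\subseteq\{\bar A,\bar L\}$, it is in coDP.

*Proof:* By Lemmas 1 and 3, we must check an NP condition for all initial tracks of polynomial length. This is in $\Pi_2^p$.

Suppose that there are no extensions. A subformula beginning with a jump depends on one endpoint only. By Lemma 1, one round of parallel NP queries evaluates all such subformulas at all states. After that, $\varphi$ can be evaluated on a given track in polynomial time, by dynamic programming over its subtracks. One more NP query then finds out whether there is a short counterexample. Two rounds of parallel NP queries stay within $\Theta_2^p$ [6]. Without jumps, the first round is not needed.

Finally, a formula of $\exists\bar A\bar L$ is equivalent to $\beta\vee\psi$, where $\psi$ depends only on the first state. It holds in $\mathcal K$ iff $\mathcal K\models\beta$, a coNP condition, or $\psi$ holds at $w_0$, an NP condition. ∎

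### C. Existential fragments: lower bounds

As in [12], we encode valuations by *ladders*. A ladder has $n\ge2$ layers of two states each, with all edges from each layer to the next. A path through it chooses $n$ bits.

*Lemma 5:* Model checking is:

(a) $\Pi_2^p$-hard for $\exists X$, for every extension $X$;

(b) coDP-hard for $\exists\bar L$, and $\Theta_2^p$-hard for $\exists^+\bar L$;

(c) $\Theta_2^p$-hard for $\exists L$, $\exists\bar LB$ and $\exists\bar LE$.

*Proof:* Let $\mathcal K$ be the chain
$$\Lambda^-\to w_0\to\Lambda^0\to v_1\to\cdots\to v_q\to\Lambda^+\to z,$$
where $\Lambda^-,\Lambda^0,\Lambda^+$ are ladders and $z$ has a loop. Let $\mathrm{at}_j$ say that the track visits $v_j$ and no successor of $v_j$. For a Boolean formula $\theta$ whose variables are assigned to ladders, let $\hat\theta$ say that the track meets every layer of those ladders and that the chosen bits satisfy $\theta$. Both formulas are propositional.

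(a) Given $\forall\vec x\,\exists\vec y\,\theta$, let $q=1$ and assign $\vec x$ to $\Lambda^0$. Assign $\vec y$ to $\Lambda^+$ if $X\in\{\bar B,\bar D,O\}$, and to $\Lambda^-$ otherwise. From an initial track ending at $v_1$, the modality $X$ can retain the path through $\Lambda^0$, cannot change it, and can choose $\vec y$ freely. So the sentence is true iff $\mathcal K\models\neg\mathrm{at}_1\vee\langle X\rangle\hat\theta$.

(b) Given $\theta_1,\dots,\theta_{2m}$, consider the condition
$$\text{for all }i\le m,\text{ if }\theta_{2i-1}\text{ is satisfiable, then so is }\theta_{2i}.\tag{1}$$
For $m=1$ it is coDP-hard [13]. For unbounded $m$ it is $\Theta_2^p$-hard, even when the satisfiable formulas form an initial segment of the list, in which case it says that their number is even [14].

Let $q=1$. Assign the odd-numbered formulas to $\Lambda^0$ and the even-numbered ones to $\Lambda^-$. Then (1) holds iff
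$$\mathcal K\models\neg\mathrm{at}_1\vee\bigwedge_i\big(\neg\hat\theta_{2i-1}\vee\langle\bar L\rangle\hat\theta_{2i}\big).$$
For $m=1$, this formula is in $\exists\bar L$.

(c) Assume that the satisfiable formulas form an initial segment. Keep the odd-numbered ones on $\Lambda^0$, and take
$$\varphi=\neg\bigvee_i\big(\mathrm{at}_{j(i)}\wedge\hat\theta_{2i-1}\big)\ \vee\ \bigvee_kM_k\hat\theta_{2k},$$
with the following parameters.

- For $\bar LY$ with $Y\in\{B,E\}$, let $q=m$, $j(i)=m+1-i$ and $M_k=\langle Y\rangle^{n+m-k}\langle\bar L\rangle$, with the even-numbered formulas on $\Lambda^-$. An initial track ending at $v_{j(i)}$ has $n+m-i+2$ states, and $M_k$ needs at least $n+m-k+2$.
- For $L$, let $q=2m-1$, $j(i)=2i-1$ and $M_k=\langle L\rangle^{m-k+1}$, with the even-numbered formulas on $\Lambda^+$. This ladder begins $2(m-i)+1$ steps after $v_{j(i)}$, and the last witness for $M_k$ begins at least $2(m-k)+1$ steps after it.

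In both cases, an initial track ending at $v_{j(i)}$ satisfies $M_k\hat\theta_{2k}$ iff $k\ge i$ and $\theta_{2k}$ is satisfiable. Such a $k$ exists iff $\theta_{2i}$ is satisfiable. Hence $\mathcal K\models\varphi$ iff (1) holds. ∎

## V. MEMBERSHIP IN PSPACE AND EXPSPACE

### A. The fragments $\exists^+\mathrm{HS}$ and $\exists\mathrm{HS}$

We use a variant of the automata construction of [1], in which no complementation is needed.

*Lemma 6:* Model checking is in EXPSPACE for $\exists^+\mathrm{HS}$, and in PSPACE for $\exists\mathrm{HS}$.

*Proof:* An *acceptor* is a finite graph with initial and final nodes, together with a map to $W$ that sends edges to edges. It accepts the images of its paths from an initial to a final node that have at least one edge.

To *normalize* an acceptor, first add for each $w\in W$ a node $\mathrm{in}_w$ copying the outgoing edges of the initial nodes over $w$. Then add a node $\mathrm{out}_w$ copying the incoming edges of the final nodes over $w$. Make these the only initial and final nodes. The accepted tracks do not change.

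We build an acceptor for the tracks satisfying each formula over primitive modalities, normalizing after every step.

- For $\beta$, take the *core* with nodes $(w,\lambda)$, where $\lambda\subseteq\mu(w)$, and edges $(w,\lambda)\to(w',\lambda\cap\mu(w'))$ for $(w,w')\in\delta$. The nodes $(w,\mu(w))$ are initial, and those with $\lambda\models\beta$ are final.
- For $\vee$, take the disjoint union. For $\wedge$, take the product restricted to pairs of nodes over the same state.
- For $\langle B\rangle\psi$, add a copy of $(W,\delta)$, with edges from each $\mathrm{out}_w$ to the copies of the successors of $w$. The final nodes are now those of the copy.
- For $\langle\bar B\rangle\psi$, the new final nodes are those that reach an old final node in at least one step.
- For $\langle A\rangle\psi$, take a copy of $(W,\delta)$ with all nodes initial. Make $w$ final iff $\mathrm{in}_w$ reaches a final node in the acceptor for $\psi$.

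The other three modalities are mirror images. The result has exponential size and can be built in exponential time. We guess a counterexample state by state, maintaining the set of nodes reached on it. By Savitch's theorem, this gives the EXPSPACE bound.

Without conjunction there are no products. The acceptor then consists of at most $|\varphi|$ cores and $O(|\varphi||W|)$ *extra* nodes. No edge is ever added between core nodes, and all initial nodes are extra. Nodes have polynomial-size names, and edges can be recognized in polynomial space by recursion on the formula, using reachability tests.

It remains to store the set of nodes reached on a path $\rho$ in polynomial space. We list its extra nodes explicitly. For the core nodes, we store the triples $(e,w,\lambda)$ such that, for some $i$, the extra node $e$ is reached at position $i-1$, $\rho(i)=w$, and $\lambda$ is the label of the suffix starting at $i$. For each core successor $(w,\lambda_0)$ of $e$, the triple represents the node of that core that lies over the last state of $\rho$ and has label $\lambda_0\cap\lambda$. These are exactly the core nodes reached.

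The suffix labels of $\rho$ form a chain, so only polynomially many triples are stored at any time. The representation can be updated in polynomial space when a state is appended. ∎

### B. The fragments with probes on one side only

The next argument adapts the rows of compass structures used in [4], [5] for $D$ and $DE$. We have to accommodate right extensions, which may branch off at any point.

*Lemma 7:* If $F$ has no left probe, or no right probe, then model checking for $\exists^+F$ is in PSPACE.

*Proof:* We decide whether $\varphi$ fails on some track with prescribed first and last states, without using left-totality. By mirroring, we may therefore assume $F\subseteq\{A,L,\bar L,D,E,\bar B,O\}$.

Expand $L$ and $O$, and evaluate the outermost jump subformulas at all states by Lemma 1. A subformula $\langle A\rangle\psi$ becomes a test on the last state. A subformula $\langle\bar L\rangle\psi$ is a condition on the first state that passes to successors, so it is equivalent to a fresh homogeneous letter. Only the modalities $D$, $E$ and $\bar B$ remain. Let $d$ be the resulting modal depth.

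*Profiles.* A *flag* is a negated letter $\neg p$ or a subformula $\langle D\rangle\chi$ of $\varphi$. A *profile* is a tuple $R=(w;s_0,\dots,s_m)$, where $w\in W$, $m\geq0$, and $s_0\supseteq\dots\supseteq s_m$ are sets of flags. For $i<m$, truth at $(R,i)$ is defined as follows.

- A flag holds iff it belongs to $s_i$. Tests are evaluated at $w$, and Boolean connectives are standard.
- $\langle E\rangle\chi$ holds iff $\chi$ holds at $(R,j)$ for some $i<j<m$.
- $\langle\bar B\rangle\chi$ holds iff $\chi$ holds at $(R\pi,i)$ for some nonempty path $\pi$ continuing from $w$.

Here $R\pi$ is obtained by appending states one at a time. We let $Rv=(v;s'_0,\dots,s'_{m+1})$, where $s_{m+1}=\emptyset$ and
$$s'_i=s_i\cup\{\neg p:p\notin\mu(v)\}\cup\{\langle D\rangle\chi:\chi\text{ holds at }(R,j)\text{ for some }i<j<m\}.$$
The definition is well founded: a formula uses only the $D$-flags occurring in it, and updating the flag $\langle D\rangle\chi$ uses only the truth of $\chi$. Unfolding the update gives the following rule.

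$(*)$ For $i<m$, the formula $\langle D\rangle\chi$ holds at $(R\pi,i)$ iff it belongs to $s_i$, or $\chi$ holds at $(R\pi',j)$ for some $j>i$ and some proper, possibly empty, prefix $\pi'$ of $\pi$.

The profile $R_\rho$ of a track $\rho$ is obtained from $(\rho(0);\{\neg p:p\notin\mu(\rho(0))\})$ by appending the remaining states. By induction on the formula, truth at $(R_\rho,i)$ coincides with truth on the suffix of $\rho$ starting at $i$.

*Deleting an entry.* Suppose that $s_k=\dots=s_{k+d+1}$ with $k+d+1<m$, and let $R'$ be $R$ without $s_k$. We claim that $(R\pi,0)$ and $(R'\pi,0)$ satisfy the same subformulas, for every possibly empty $\pi$.

First, a subformula of depth $e$ has the same value at $(R\pi,i)$ and $(R\pi,i+1)$ whenever $k\le i\le k+d-e$. This follows by induction on the formula, for all $\pi$ at once. Atoms, connectives and $\bar B$ are immediate. For $E$, and for $D$ by $(*)$, the only witness available to $i$ but not to $i+1$ is $j=i+1$. The induction hypothesis lets us replace it by $i+2$.

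Next, truth at an index depends only on the state and on the entries from that index on. So $(R\pi,i+1)$ agrees with $(R'\pi,i)$ for $i\ge k$. By the previous paragraph, $(R\pi,k)$ also agrees with $(R'\pi,k)$. For $i<k$, agreement of $(R\pi,i)$ and $(R'\pi,i)$ follows by another induction on the formula, matching witnesses by the map that merges $k$ and $k+1$. This proves the claim.

*The algorithm.* If there are $f$ flags, a profile admitting no deletion has $m\le(d+1)(f+1)$. We evaluate formulas on profiles recursively. For $\langle\bar B\rangle\chi$ at index $i$, discard the entries before $i$ and the $D$-flags not occurring in $\chi$. Then guess $\pi$ state by state, deleting entries whenever possible, and finally evaluate $\chi$ at index $0$. Each update calls the evaluation only on proper subformulas of $\chi$.

By Savitch's theorem each level of the recursion takes polynomial space, and there are at most $|\varphi|$ levels. A search of the same kind finds a track with the prescribed endpoints on which $\varphi$ fails. ∎

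## VI. PSPACE- AND EXPSPACE-HARDNESS

A tiling instance consists of a set $T$ of tiles, relations $H,V\subseteq T\times T$, tiles $t_{in},t_{fin}$, and a number $n\geq2$ in unary. A *tiling* fills a grid of given width and finite positive height. Horizontal neighbours must be in $H$, vertical neighbours in $V$, the first cell must hold $t_{in}$, and the last cell $t_{fin}$. The existence of a tiling is PSPACE-complete for width $n$ and EXPSPACE-complete for width $2^n$ (see [3], [8]).

As in lower bounds for containment of path queries, such as [9], the structure generates candidate tilings and a positive formula detects their errors. Each row has a *phase*, which is its index modulo 3. A subtrack using only the phases $r$ and $r+1$ lies within two consecutive rows, and the row of phase $r$ comes first.

### A. Disjunctive formulas

*Lemma 8:* Model checking is PSPACE-hard for $\exists D$, $\exists BE$, $\exists BO$ and $\exists E\bar O$.

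*Proof:* The states are $w_0$ and $z$, both with loops, and the triples $(t,j,r)$ of a tile, a column $1\le j\le n$ and a phase. The other edges are:

- $w_0\to(t_{in},1,0)$ and $(t_{fin},n,r)\to z$;
- $(t,j,r)\to(t',j+1,r)$ for $(t,t')\in H$;
- $(t,n,r)\to(t',1,r+1)$.

We may assume that every tile has an $H$-successor, or else add a sink for the states without successors. Let $\beta$ say that, for some $r$, $j$ and $(t,t')\notin V$, the track visits $(t,j,r)$ and $(t',j,r+1)$ and uses only triples of these two phases.

An initial track visiting $z$ encodes a tiling iff none of its subtracks satisfies $\beta$. Such a track can be extended only by copies of $w_0$ and $z$. Hence, for each $M\in\{\langle D\rangle,\langle B\rangle\langle E\rangle,\langle O\rangle\langle B\rangle,\langle\bar O\rangle\langle E\rangle\}$, it satisfies $M\beta$ iff one of its subtracks satisfies $\beta$. Thus $\mathcal K\models\neg\mathrm{vis}(z)\vee M\beta$ iff there is no tiling. ∎

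### B. Formulas with conjunction

*Lemma 9:* If $F$ has a right cut, a left cut, a left probe and a right probe, then model checking for $\exists^+F$ is EXPSPACE-hard.

*Proof:* Up to mirroring, one of four cases applies.

1. $D$ is definable, and $F$ meets both $\{\bar A,B\}$ and $\{A,E\}$.
2. $O\in F$, and $F$ meets $\{\bar A,B,\bar O\}$.
3. $D$ is definable, $\bar B\in F$, and $F$ meets $\{\bar A,B,\bar O\}$.
4. $D$ and $\bar D$ are definable.

Indeed, suppose that neither case 2 nor its mirror image applies. Then $F$ includes none of $\{B,O\}$, $\{\bar O,O\}$, $\{\bar O,E\}$. Having both kinds of cut, it contains $D$ or both $B$ and $E$. Pick a left probe $X$ and a right probe $Y$ in $F$. If one of them is $\bar D$, or $(X,Y)=(\bar E,\bar B)$, we are in case 4. Otherwise, $Y=\bar B$ gives case 3, $X=\bar E$ gives its mirror image, and what remains is case 1.

The same Kripke structure serves in all cases.

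*The encoding.* A *$0$-block* is a tile. For $1\le j\le n$, a *$j$-block* is a word
$$o_j^0\,U\,c_j^0\ m_j\ o_j^1\,U'\,c_j^1,$$
where $U$ and $U'$ are $(j-1)$-blocks. A row is encoded as $\alpha U\omega$, with $U$ an $n$-block. The superscripts of the brackets enclosing a tile spell its column $a=a_n\cdots a_1$ in binary. Put
$$\mathrm{open}(a)=o_n^{a_n}\cdots o_1^{a_1},\qquad\mathrm{close}(a)=c_1^{a_1}\cdots c_n^{a_n}.$$
The leftmost embedding of $\mathrm{open}(a)$ as a subsequence of a row ends just before the tile in column $a$. The rightmost embedding of $\mathrm{close}(a)$ starts just after that tile. This gives the following fact.

$(\dagger)$ If $\mathrm{open}(a)\,t\,\mathrm{close}(a')$ embeds in a row with $t$ in column $p$, then $a\le p\le a'$.

*The structure.* The set $\Sigma$ of *main symbols* consists of the pairs $(x,r)$ of a symbol above and a phase. Let $\Sigma_r$ be those of phase $r$. Within a phase, the permitted steps are
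$$\alpha\to o_n^0,\quad o_{j+1}^b\to o_j^0,\quad o_1^b\to t\to c_1^{b'},\quad c_j^0\to m_j\to o_j^1,\quad c_j^1\to c_{j+1}^b,\quad c_n^1\to\omega.$$
In addition, $(\omega,r)\to(\alpha,r+1)$. Write $\mathrm{succ}(x)$ and $\mathrm{pred}(x)$ for the successors and predecessors of $x\in\Sigma$ in this graph.

A *main state* carries a main symbol and remembers the last tile read in the current row. If there is none, it remembers whether the row is the first. Edges between main states follow the permitted steps, and they use the memory to enforce $H$ and the initial tile. We add the following states.

- A path $w_0\to w_1$ leads to the start of the first row. A path $z_1\to z_0$ is entered from the $\omega$-states that remember $t_{fin}$. Both $w_0$ and $z_0$ have loops.
- The *right gadget* $G^+$ is a ladder with layers $\{g_j^0,g_j^1\}$, for $1\le j\le n$, followed by a state $e^+$ with a loop. Every main state has edges to its first layer.
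- The *left gadget* $G^-$ is the mirror image of $G^+$, with states $h_j^b$ and $e^-$. Its last layer has edges to every main state.

A *right tail of value $a$* is a path through the states $g_j^{a_j}$ followed by at least one $e^+$. Left tails are defined symmetrically. A track from $w_0$ to $z_0$ is *complete*. Complete tracks avoid both gadgets.

A *defect* is a subtrack $o_j^b\,u\,c_j^{1-b}$, where $u$ consists of tiles and of symbols with index below $j$. In a complete track without defects, every $o_j^0$ starts a $j$-block, by induction on $j$. Such tracks therefore encode exactly the grids of width $2^n$ that satisfy all the constraints except possibly $V$.

We shall construct two kinds of formulas in $\exists^+F$.

- $\mathrm{Defect}$ holds on a complete track iff it has a defect.
- $\mathrm{Clash}(r,t,t')$ holds on a complete track without defects iff some row of phase $r$ has $t$ in a column where the next row has $t'$.

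Then there is no tiling iff
$$\mathcal K\models\neg\mathrm{vis}(z_0)\vee\mathrm{Defect}\vee\bigvee_{r,\ (t,t')\notin V}\mathrm{Clash}(r,t,t').$$

The correctness of these formulas will not depend on the memory of the main states. The rest of the construction is invariant under reversal, which exchanges $o_j^b$ with $c_j^{1-b}$, $\alpha$ with $\omega$, phase $r$ with $-r$, $w_i$ with $z_i$, and $G^-$ with $G^+$. So it suffices to treat cases 1–4.

*Testing an endpoint.* For $x\in\Sigma$, let $\mathrm{first}(x)$ be any of the following formulas that is available:
$$\langle\bar A\rangle\mathrm{only}(\{x\}\cup G^-),\qquad\langle B\rangle\mathrm{only}(\{x\}\cup\mathrm{succ}(x)),\qquad\langle\bar O\rangle\mathrm{only}(\{x\}\cup\mathrm{succ}(x)\cup G^-).$$
Every permitted step within $\{x\}\cup\mathrm{succ}(x)$ starts at $x$. So, on a track not starting in $G^-$, each formula implies that the first symbol is $x$. Conversely, each holds on a track with at least three states that starts with $x$ followed by a main symbol. The mirror formula $\mathrm{last}(x)$ uses $A$, $E$ or $O$.

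*Attaching a tail.* In cases 2 and 3 we need a formula $\mathrm{Tail}_x(\psi)$ with the following meaning on a complete track: some subtrack $\sigma$ over $\Sigma\setminus\mathrm{succ}(x)$ ends with $x$, and $\sigma g\models\psi$ for some right tail $g$. Put
$$\psi'=\psi\wedge\mathrm{vis}(e^+)\wedge\mathrm{only}\big((\Sigma\setminus\mathrm{succ}(x))\cup G^+\big).$$
In case 2, with $Z$ a right cut in $F$, take
$$\mathrm{Tail}_x(\psi)=\langle Z\rangle\big(\mathrm{last}(x)\wedge\langle O\rangle\psi'\big).$$
In case 3, take
$$\mathrm{Tail}_x(\psi)=\langle D\rangle\big(\mathrm{vis}(x)\wedge\mathrm{only}(\Sigma\setminus\mathrm{succ}(x))\wedge\langle\bar B\rangle\psi'\big).$$
In both formulas, the outer diamond selects a subtrack ending with $x$, preceded by further copies of $w_0$ if $Z=\bar O$. Since $\psi'$ forbids $\mathrm{succ}(x)$, the inner extension must enter $G^+$ at once, and so it is a right tail. Conversely, every such $\sigma g$ can be obtained. In case 2, let the outer witness end where $\sigma$ ends and start at or before $w_1$.

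*Defects.* For each $r,j,b$, let $S$ consist of $(o_j^b,r)$, $(c_j^{1-b},r)$, and the symbols of phase $r$ that are tiles or have index below $j$. Put
$$\beta_{r,j,b}=\mathrm{vis}(o_j^b,r)\wedge\mathrm{vis}(c_j^{1-b},r)\wedge\mathrm{only}(S\cup G^+).$$
Within $S$, the opening bracket has no predecessor and the closing bracket has no successor. So the subtracks of a complete track that satisfy some $\beta_{r,j,b}$ are exactly its defects. In case 2, let $\mathrm{Defect}$ be the disjunction of the formulas $\mathrm{Tail}_{(c_j^{1-b},r)}(\beta_{r,j,b})$. In the other cases, use the formulas $\langle D\rangle\beta_{r,j,b}$.

For the clashes we use two abbreviations:
$$\mathrm{Two}_r=\mathrm{only}(\Sigma_r\cup\Sigma_{r+1})\wedge\mathrm{vis}(\alpha,r)\wedge\mathrm{vis}(\omega,r+1),$$
$$\mathrm{Seq}_X(\chi_1,\dots,\chi_k)=\langle X\rangle(\chi_1\wedge\langle X\rangle(\chi_2\wedge\cdots\langle X\rangle\chi_k)).$$
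A subtrack satisfies $\mathrm{Two}_r$ iff it consists of a row of phase $r$ and the next row.

*Clashes in case 1.* The two endpoints move inwards and read the two rows together. Let
$$\begin{aligned}\gamma_j&=\textstyle\bigvee_b\big(\mathrm{first}(o_j^b,r)\wedge\mathrm{last}(c_j^b,r+1)\big),\\ \gamma_0&=\mathrm{first}(t,r)\wedge\mathrm{last}(t',r+1),\\ \gamma'_j&=\textstyle\bigvee_b\big(\mathrm{first}(c_j^b,r)\wedge\mathrm{last}(o_j^b,r+1)\big),\end{aligned}$$
$$\mathrm{Clash}(r,t,t')=\langle D\rangle\big(\mathrm{Two}_r\wedge\mathrm{Seq}_D(\gamma_n,\dots,\gamma_1,\gamma_0,\gamma'_1,\dots,\gamma'_n)\big).$$
If $t$ and $t'$ share a column, these tiles and their enclosing brackets provide the witnesses.

Conversely, let $a$ collect the bits chosen in the $\gamma_j$, and $a'$ those chosen in the $\gamma'_j$. Then $\mathrm{open}(a)\,t\,\mathrm{close}(a')$ embeds in the first row, and $\mathrm{open}(a')\,t'\,\mathrm{close}(a)$ embeds in the second. By $(\dagger)$, the columns $p,p'$ of the two tiles satisfy $a\le p\le a'\le p'\le a$. Hence $p=p'$.

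*Clashes in cases 2 and 3.* A right tail stores the column, and the left endpoint does the reading. Let $C=O$ in case 2 and $C=D$ in case 3. Let
$$\begin{aligned}\eta_j&=\mathrm{vis}(e^+)\wedge\textstyle\bigvee_b\big(\mathrm{vis}(g_j^b)\wedge\mathrm{first}(o_j^b,r)\big),\\ \eta_0&=\mathrm{vis}(e^+)\wedge\mathrm{first}(t,r),\end{aligned}$$
and let $\eta'_j$ be $\eta_j$ with $c_j^b$ in place of $o_j^b$. Put
$$\mathrm{Read}(t,r)=\mathrm{Seq}_C(\eta_n,\dots,\eta_1,\eta_0,\eta'_1,\dots,\eta'_n),$$
$$\mathrm{Clash}(r,t,t')=\mathrm{Tail}_{(\omega,r+1)}\big(\mathrm{only}(\Sigma_r\cup\Sigma_{r+1}\cup G^+)\wedge\mathrm{Read}(t,r)\wedge\mathrm{Read}(t',r+1)\big).$$
The argument of $\mathrm{Tail}$ is evaluated on $\sigma g$, where $\sigma$ lies within two consecutive rows and $g$ has some value $a$. Each step of $\mathrm{Read}$ advances the left endpoint within $\sigma$. At the right end, it changes only the number of copies of $e^+$.

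So $\mathrm{Read}(t,r)$ implies that $\mathrm{open}(a)\,t\,\mathrm{close}(a)$ embeds in the row of phase $r$. By $(\dagger)$, that row has $t$ in column $a$, and likewise the next row has $t'$ there. For the converse, take both rows as $\sigma$, and take a tail whose value is the common column and which has $2n+2$ copies of $e^+$.

*Clashes in case 4.* Here we use no endpoint tests. We descend through the brackets, copying the column from one end of the track to the other. A *frame* of $\sigma$ with value $a$ is a track $h\sigma g$, where $h$ and $g$ are a left and a right tail of value $a$. For a fixed phase $r$, put
$$\begin{aligned}\mathrm{fr}&=\mathrm{vis}(e^-)\wedge\mathrm{vis}(e^+)\wedge\textstyle\bigwedge_j\big(\mathrm{vis}(h_j^1)\leftrightarrow\mathrm{vis}(g_j^1)\big),\\ \mathrm{end}_j&=\textstyle\bigvee_b\big(\mathrm{vis}(h_j^b)\wedge\mathrm{vis}(c_j^b,r)\wedge\mathrm{no}(\mathrm{succ}(c_j^b,r))\big),\\ \mathrm{Right}_j\psi&=\langle D\rangle\big(\mathrm{vis}(e^-)\wedge\mathrm{no}(G^+)\wedge\mathrm{end}_j\wedge\langle\bar D\rangle(\mathrm{fr}\wedge\mathrm{end}_j\wedge\psi)\big).\end{aligned}$$
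Define $\mathrm{Left}_j$ in the same way, keeping $\mathrm{fr}$ and using $e^+,G^-,g_j^b,o_j^b,\mathrm{pred}$ in place of $e^-,G^+,h_j^b,c_j^b,\mathrm{succ}$.

Suppose that $(c_j^{a_j},r)$ occurs exactly once in $\sigma$, and that none of its successors occurs earlier. Let $\sigma'$ be the prefix of $\sigma$ ending there. On a frame of $\sigma$ with value $a$, the $\langle D\rangle$ in $\mathrm{Right}_j$ must select a left tail followed by $\sigma'$. On the left, $\langle\bar D\rangle$ can add only copies of $e^-$. On the right, $\mathrm{end}_j$ forces it to enter $G^+$ at once, and $\mathrm{fr}$ forces the value $a$.

Thus $\psi$ is evaluated on a frame of $\sigma'$ with value $a$. This move is always possible if the old frame has at least two copies of each of $e^-$ and $e^+$, and the new frame can be chosen with the same property. Symmetrically, $\mathrm{Left}_j$ discards the part of $\sigma$ before $(o_j^{a_j},r)$.

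The assumptions on occurrences hold when $j=n$ and $\sigma$ is a pair of consecutive rows, one of them of phase $r$. They also hold when $\sigma=o_{j+1}^bUc_{j+1}^b$, with $U$ a $j$-block of phase $r$. In both situations, $\mathrm{Right}_j\mathrm{Left}_j$ reduces $\sigma$ to its factor $o_j^{a_j}U'c_j^{a_j}$ of phase $r$. Hence the formula
$$\mathrm{Find}(t,r)=\mathrm{Right}_n\mathrm{Left}_n\cdots\mathrm{Right}_1\mathrm{Left}_1\,\mathrm{vis}(t,r)$$
tests whether the row of phase $r$ has $t$ in column $a$. We let $\mathrm{Clash}(r,t,t')$ be
$$\langle D\rangle\Big(\mathrm{Two}_r\wedge\langle\bar D\rangle\big(\mathrm{fr}\wedge\mathrm{only}(\Sigma_r\cup\Sigma_{r+1}\cup G^-\cup G^+)\wedge\mathrm{Find}(t,r)\wedge\mathrm{Find}(t',r+1)\big)\Big).$$
The main symbols adjacent to the pair of rows have phase $r+2$. So this $\langle\bar D\rangle$ produces exactly the frames of the pair, with any value.

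In every case, the structure and the formula can be built in polynomial time. ∎

*Proof of Theorems 2 and 3:* In Theorem 2, the first line follows from Lemmas 6 and 9. A set in the second line lacks probes on one side, so Lemma 7 applies. It also contains $D$, because every other right cut is a left probe and every other left cut is a right probe. So Lemma 8 gives hardness. In Theorem 3, the first line follows from Lemmas 6 and 8.

All the remaining sets satisfy the hypotheses of Lemma 3. For Theorem 3, note that such a set with both kinds of cut contains $O$ and $\bar O$ but none of $B,D,E$. Lemma 4 therefore gives the upper bounds. The lower bounds follow from Lemma 5, since $A$ defines $L$ and $\bar A$ defines $\bar L$, and from [12, Theorem 2]. ∎

## VII. CONCLUSIONS

We have determined the complexity of model checking for all universal and existential fragments of HS under homogeneity. The coNP bound for $\forall A\bar ABE$ is due to polarity alone: neither its choice of modalities nor its exclusion of disjunction is needed. For existential formulas, both the modalities and the connectives matter. Without right cuts, or without left cuts, counterexamples have polynomial length. With cuts and probes on both sides, conjunction makes the problem EXPSPACE-complete.

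Our lower bounds use an unbounded number of proposition letters, and some of them use paths that branch into the past. It remains to be seen how the two tables change when the alphabet is fixed, or when each track has a unique past.
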